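\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\cmp}{\textsc{Compare}}
\newcommand{\eop}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On Computing Shannon Covers from Finite-Memory Presentations:
Beating $m\log n$ for Dense Graphs and for Short Forbidden Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shannon cover of an irreducible constrained system of finite type is
usually found by merging states in a presentation with finite memory,
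also called a local automaton. For a presentation with $n$ states and
$m$ edges, both partition refinement and the merging algorithm of B\'eal
and Crochemore have the worst-case bound $O(m\log n)$. We give two
randomized algorithms, each always correct, for irreducible deterministic
presentations with finite memory. The first takes expected time
$O(m+\sqrt{mn}\,\log(2m/n)\log n)$. This is $o(m\log n)$ whenever $n$ and
the average degree $m/n$ tend to infinity, and it is $O(m)$, hence
optimal, once the average degree reaches $(\log n\log\log n)^2$. The
second takes expected time $O(m\log(\ell+\log n))$ if the system can be
defined by forbidden words of length at most $\ell$. For forbidden words
of polylogarithmic length this is $O(m\log\log n)$, over any alphabet.
Neither result restricts the number of forbidden words.
\end{abstract}

\section{Introduction}

The design of a constrained code normally begins with a graph that
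describes the constraint, and a smaller graph tends to give a simpler
encoder \cite{MRS}. Finding the smallest deterministic description is
therefore one of the basic computations of the subject. In automata
theory the same computation is known as minimization.

We first recall some terminology from \cite{MRS}. A \emph{labeled graph}
$\cG$ is a finite directed graph, possibly with parallel edges, whose
edges carry symbols of an alphabet $\Sigma$. Its vertices are called
\emph{states}. The labels of its finite paths form the \emph{constrained
system} that it \emph{presents}. The graph is \emph{deterministic} if no
two edges out of a state have the same label, and \emph{irreducible} if
it is strongly connected. The \emph{follower set} $F(s)$ consists of the
labels of the paths that start at $s$. We write $s\sim t$, and call $s$
and $t$ \emph{equivalent}, if $F(s)=F(t)$. When $\cG$ is irreducible and
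deterministic, identifying equivalent states gives the unique smallest
deterministic presentation of the system, its \emph{Shannon cover}
\cite[Section~2.6]{MRS}.

A system is of \emph{finite type} if it is the set $\cS_\cF$ of words
having no subword in some finite set $\cF$ of \emph{forbidden words}. A
graph has \emph{finite memory} if, for some $M\ge1$, the label of a path
of length $M$ determines its terminal state. The standard presentations
of finite-type systems have this property. They include the subgraphs of
de~Bruijn graphs and the presentation $\cG_\cF$ of Crochemore, Mignosi
and Restivo (CMR) \cite{CMR}. The property is also preserved by the
product construction that imposes several constraints at once.

Manada and Kashyap \cite{MK} set out to determine which states of
$\cG_\cF$ must be merged. They settled the case of one forbidden word and
a family of cases with two, where the answer is already intricate. For
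an arbitrary list, the natural goal is to find all the mergings in about
the time needed to read the graph.

Let $\cG$ have $n$ states and $m$ edges. Hopcroft's algorithm \cite{Hop},
adapted to incomplete automata \cite{VL}, takes time $O(m\log n)$. For
irreducible graphs with finite memory, B\'eal and Crochemore \cite{BC}
obtained $O(\min\{m(n-\nu+1),\,m\log n\})$, where $\nu$ is the number of
states of the Shannon cover. If the forbidden words have length at most
$\ell$, Moore's algorithm \cite{Moo} takes time $O(m\ell)$; but over a
fixed alphabet $\ell=\Omega(\log\nu)$. Linear time is known for acyclic
automata \cite{Rev}, for automata with disjoint cycles \cite{AZ}, and for
certain Aho--Corasick automata \cite{ABN,Fur}. It is also known for the
different problem of finding the smallest equivalent Wheeler automaton
\cite{ACP}. A survey is given in \cite{BBCF}.

We prove that the Shannon cover can be computed from any irreducible
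deterministic presentation with finite memory in expected time
\begin{equation}
O\bigl(m+\sqrt{mn}\,\log(2m/n)\,\log n\bigr),
\label{eq:dense}
\end{equation}
and also, if the system is defined by forbidden words of length at most
$\ell$, in expected time
\begin{equation}
O\bigl(m\log(\ell+\log n)\bigr).
\label{eq:short}
\end{equation}
The output is always correct. The expectation is over the random choices
of the algorithm, and the bounds hold for every input. The first bound
is linear in $m$ when $m/n\ge(\log n\log\log n)^2$. The second replaces
the factor $\log n$ by $\log\log n$ when $\ell$ is polylogarithmic, as it
is for a subgraph of a de~Bruijn graph that retains a constant fraction
of the states. To our knowledge, no $o(m\log n)$ bound was known in
either regime. Our results leave the $m\log n$ bound in place when the
average degree is bounded and, at the same time, $\ell=n^{\Omega(1)}$.

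Section~II describes the classical merging procedure, and Section~III
records the facts about finite memory that we need. The bounds
(\ref{eq:dense}) and (\ref{eq:short}) are proved in Sections~IV and~V,
respectively.

\section{The Merging Procedure}

Throughout, $\cG$ is an irreducible deterministic graph with finite
memory, with $n\ge2$ states and $m$ edges. Thus $m\ge n$. We use a
word RAM with words of $\Theta(\log m)$ bits and a source of random
words. States and labels are integers between $1$ and $m$. Logarithms
are to base $2$, and $\log\log n$ is understood to be at least $1$.
Dictionaries are implemented by universal hashing \cite{CW}, with their
own random bits, in expected constant time per operation. It is enough
to compute the classes of $\sim$, since the Shannon cover can then be
written down in time $O(m)$.

The \emph{type} of a state $s$ is the set of labels on its outgoing
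edges, and $d(s)$ is the size of this set. We number these edges in
increasing order of label, and let $\delta_i(s)$ be the terminal state of
the $i$th one. Radix sorting produces this numbering, and an integer code
for each type, in time $O(m)$. Determinism gives
\begin{equation}
s\sim t\iff
\begin{array}{l}
s,t\text{ have the same type, and}\\
\delta_i(s)\sim\delta_i(t)\text{ for all }i.
\end{array}
\label{eq:rec}
\end{equation}

Our algorithms maintain a partition $\cP$ of the states, initially into
singletons. Each class has a \emph{name}, which is stored at each of its
states; the name of $\{s\}$ is $s$. A \emph{merge} unites two classes by
\emph{renaming} all the states of one of them with the name of the other.
The \emph{row} of $s$ under $\cP$ consists of the type of $s$ and the
names of the classes of $\delta_1(s),\ldots,\delta_{d(s)}(s)$. We refer
to $1,\ldots,d(s)$ as its \emph{positions}.

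Rows and parts of rows are looked up by fingerprints, in the manner of
Karp and Rabin \cite{KR}. Choose $\rho_1,\ldots,\rho_m$ independently and
uniformly from $\{1,\ldots,m^3\}$. The \emph{fingerprint} of a vector of
names $(y_i)_{i\in I}$ is the integer $\sum_{i\in I}\rho_iy_i$. It
occupies $O(1)$ words and can be updated in constant time when one name
changes. Whenever a lookup finds a matching fingerprint, we compare the
two vectors entry by entry. If they differ, we \emph{abort} and start
again with new random choices.

\smallskip
\emph{Remark\/}: A run aborts with probability at most $1/2$. To see
this, fix all other random choices, and consider the ideal run in which
the vectors themselves serve as keys. It passes through at most $n$
partitions. In each of our algorithms, a partition gives rise to at most
$m$ vectors, and a lookup involves only vectors on the same positions
under the same partition. There are thus at most $m^3/2$ relevant pairs
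of distinct vectors, each of which has equal fingerprints with
probability at most $m^{-3}$. Until it aborts, the actual run follows
the ideal one. Restarts therefore at most double our bounds on the
expected time, and we ignore them from now on.
\smallskip

The following \emph{basic procedure} is essentially the signature-table
method of Downey, Sethi and Tarjan \cite{DST}. States are inserted into a
dictionary, keyed by their type and the fingerprint of their row. If a
state $s$ being inserted has the same row as a state $t$ already there,
then $s$ is \emph{retired} for good, and $(s,t)$ is put in a queue. We
begin by inserting every state. We then take pairs from the queue until
it is empty. If the two states of a pair lie in different classes, we
merge these classes, renaming the smaller. At each merge, the unretired
states with an edge into the renamed class are removed from the
dictionary, their fingerprints are updated, and they are inserted again.

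A state can be renamed $\log n$ times, and each time all its incoming
edges are visited. In Section~IV we reduce the number of edges visited,
and in Section~V the number of renamings.

\section{Some Consequences of Finite Memory}

Call a partition \emph{sound} if states in the same class are
equivalent, and \emph{closed} if states with the same row are in the same
class. By (\ref{eq:rec}), states with the same row under a sound
partition are equivalent. The next lemma is the principle behind
\cite{BC}.

\begin{lemma}
A sound and closed partition is the partition into classes of $\sim$.
\label{lem:closed}
\end{lemma}

\emph{Proof\/}: Suppose that $s\sim t$ lie in different classes. They
have the same type but different rows. So, for some $i$, the equivalent
states $\delta_i(s)$ and $\delta_i(t)$ lie in different classes.
Repeating this step gives arbitrarily long pairs of paths with the same
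label and different terminal states, contrary to finite memory. \eop

\begin{corollary}
Suppose that the basic procedure is run, possibly with additional merges
of equivalent classes, and that no state is renamed more than $r$ times.
Then it ends with the classes of $\sim$, in expected time $O(m(r+1))$.
\label{cor:basic}
\end{corollary}

\emph{Proof\/}: The partition is always sound. Equal rows remain equal
after a merge. Hence every retired state is linked, by pairs that have
been put in the queue, to the unique unretired state with its row. When
the queue is empty the partition is therefore closed. Visits to edges and
the resulting dictionary operations cost $O(m(r+1))$. A state $s$ is
retired at most once, at cost $O(d(s))$. \eop

The second fact is also standard, and we include its short proof.

\begin{lemma}
Let $\cG$ present $\cS_\cF$, where the words of $\cF$ have length at most
$\ell$. Then two paths of length $\ell-1$ with the same label end in
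equivalent states.
\label{lem:sync}
\end{lemma}

\emph{Proof\/}: Let a path of length $\ell-1$ with label $\bw$ end at
$s$. Extend it backwards to a path of length at least $M$, with label
$\bu\bw$. Every path with this label ends at $s$, so
$F(s)=\{\bv:\bu\bw\bv\in\cS_\cF\}$. A forbidden subword of $\bu\bw\bv$
does not lie within $\bu\bw$, and is too short to meet both $\bu$ and
$\bv$. Thus $F(s)=\{\bv:\bw\bv\in\cS_\cF\}$, which depends only on $\bw$.
\eop

\section{The Case of Dense Presentations}

The result of this section does not depend on the lengths of the
forbidden words.

\begin{theorem}
Given an irreducible deterministic presentation with finite memory,
having $n$ states and $m$ edges, the Shannon cover can be computed in
expected time
$$
O\bigl(m+\sqrt{mn}\,\log(2m/n)\,\log n\bigr).
$$
In particular, the expected time is $O(m+n(\log n\log\log n)^2)$.
\label{thm:dense}
\end{theorem}

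The proof rests on a data structure that detects equal rows while
ignoring most of the changes made to them.

\begin{proposition}
Fix a sequence of merges, in each of which the renamed class is no
larger than the other. The merges can be processed one at a time, with no
knowledge of later ones, in total expected time (\ref{eq:dense}), so that
the following holds. At most $n-1$ pairs of states are reported in all,
and after initialization and after each merge, the pairs reported so far
generate the equivalence relation of having the same row.
\label{prop:trie}
\end{proposition}

We keep the rows in a trie, as is done for a related problem in
\cite{GJM}, and follow only those entries that currently serve to tell
rows apart. This is in the spirit of the watched literals of
satisfiability solvers \cite{Chaff}. The point of our construction is
that, when the positions are grouped at random, a renaming seldom affects
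an entry that is being followed. We will deduce this from the next lemma,
whose proof is the usual first-moment argument for increasing
subsequences (cf.\ \cite{Ham}).

\begin{lemma}
Consider a word of length at most $K^2$ whose letters are independent and
uniform in $\{1,\ldots,K\}$. The length $\Lambda$ of its longest
non-decreasing subsequence satisfies $\mathbb{E}\Lambda\le22K+1$.
\label{lem:lis}
\end{lemma}

\emph{Proof\/}: For $j\ge K$, the number of non-decreasing words of
length $j$ is $\binom{j+K-1}{j}\le4^j$. Hence
$$
\Pr(\Lambda\ge j)\le\binom{K^2}{j}\frac{4^j}{K^j}
\le\Bigl(\frac{4eK}{j}\Bigr)^{j}.
$$
This is at most $2^{-j}$ for $j\ge22K$. Now sum over $j$. \eop

\emph{Proof of Proposition~\ref{prop:trie}\/}: Each state is renamed at
most $\log n$ times, so maintaining the names costs $O(n\log n)$. We use
a separate trie for each type. Fix a type with $d$ labels, shared by $n'$
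states, and put $K=\lceil\sqrt d\,\rceil\le d$. Assign each position $i$
to a \emph{block} $b(i)\in\{1,\ldots,K\}$, independently and uniformly.
Let $d_k$ be the number of positions in block $k$, and put $d_{K+1}=0$.

\smallskip
\underline{\emph{The trie}}. For $0\le k\le K$, a \emph{node} of depth
$k$ is a maximal set of states of our type whose rows agree in blocks
$1,\ldots,k$. For $k\ge1$, its parent is the node of depth $k-1$ that
contains it, and its \emph{content} is the common vector of names in
block $k$. The leaves are the sets of states with equal rows. For a node
$v$ we store its size $|v|$, its parent, a doubly linked list of its
children, and one representative state $s_v$. The content can be read
from $s_v$ and is not stored.

Between merges, a node is \emph{active} exactly when it has a sibling. An
active node $v$ of depth $k$ holds the fingerprint of its content, and is
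kept in a dictionary under the key formed by its parent and this
fingerprint. In addition, for each position $i$ in block $k$, a
\emph{record} $(v,i)$ is kept in a doubly linked list attached to the
state $\delta_i(s_v)$. The node has pointers to its records. Activating
or deactivating it costs $O(1+d_k)$.

\smallskip
\underline{\emph{Processing a merge}}. During a merge, some active nodes
wait in a work list instead of the dictionary. To \emph{release} an
active node is to put it in the work list, if it is not there already,
and to delete its dictionary entry, if it has one.

\begin{enumerate}
\item For each record $(v,i)$ attached to a renamed state, release $v$
and correct its fingerprint. We call this an \emph{update}.

\item While the work list is not empty, remove a node from it and look up
its key. If the key is absent, insert the node. Otherwise we have two
siblings $u,v$ of some depth $k$, named so that $|v|\le|u|$. After
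checking that their contents are equal, we \emph{fuse} them, as follows.
If $k=K$, report $(s_u,s_v)$. If $k<K$, activate and release any inactive
child of $u$ or $v$, release all children of $v$, and \emph{move} them to
become children of $u$. In either case, add $|v|$ to $|u|$, let $u$ hold
the dictionary entry, and delete $v$ and its records.

\item Deactivate every remaining node that took part in a fusion in
Step~2 and now has no sibling.
\end{enumerate}

After Step~1 all fingerprints are correct. During Step~2 every node with
a sibling is active, and only siblings with equal contents are fused.
When the work list is empty, no two siblings have equal contents, so we
have the trie of the new partition. An active node can lose its last
sibling only by being fused with it. Step~3 therefore restores the rule
on active nodes. The reported pairs correspond to the fusions of leaves,
and so have the required property.

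To initialize, hang from the root a separate path of $K$ nodes for each
state. If $n'>1$, activate and release the children of the root, and run
Steps~2 and~3. Setting this up costs $O(n'd)$.

\smallskip
\underline{\emph{The cost of fusions and moves}}. There are fewer than
$n'$ fusions at each depth, including those of the initialization. An
inactive child is an only child, so a fusion activates at most two nodes.
Apart from its moves, a fusion at depth $k$ thus costs
$O(1+d_k+d_{k+1})$, including its share of Step~3. The total is
$O(n'(K+d))=O(n'd)$.

A fusion at depth $k$ moves at most $|v|$ children. For each state in
$v$, it at least doubles the size of the depth-$k$ node containing that
state. So there are at most $n'K\log n$ moves in all. Each move and each
update costs expected constant time, including the lookup that it causes.

\smallskip
\underline{\emph{The number of updates}}. Charge each update of a record
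$(v,i)$ to the states of $v$, in equal shares $1/|v|$. The states
$\delta_i(s)$, $s\in v$, all lie in one class. So a state $s$ is charged
for position $i$ only at a merge that renames $\delta_i(s)$.

Fix $s$ and an integer $r$ with $1\le r\le\log n$. Let $I$ be the set of
positions $i$ for which $\delta_i(s)$ is renamed at least $r$ times, and
for $i\in I$ let $t_i$ be the index of the merge that renames it for the
$r$th time. As the sequence of merges is fixed, $I$ and the $t_i$ do not
depend on the blocks. List $I$ in non-decreasing order of $t_i$, breaking
ties by $i$. The values $b(i)$, read in this order, form a random word to
which Lemma~\ref{lem:lis} applies. Let $\Lambda$ be as in that lemma.

Let $N(t,k)$ be the size of the depth-$k$ node containing $s$ just before
the $t$th merge. This function is non-decreasing in $t$ and
non-increasing in $k$. A node is active exactly when it is smaller than
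its parent. Hence the charge to $s$ for position $i$ at merge $t_i$ is
$1/j$ if $i$ belongs to
$$
I_j=\{i\in I:\ N(t_i,b(i))=j<N(t_i,b(i)-1)\},
$$
and is zero if $i$ belongs to no $I_j$.

We claim that $|I_j|\le\Lambda$ for every $j$. Let $i,i'\in I_j$ with
$t_i\le t_{i'}$. If $b(i')<b(i)$, then monotonicity gives
$$
j=N(t_{i'},b(i'))\ge N(t_i,b(i)-1)>j,
$$
which is absurd. So $I_j$ indexes a non-decreasing subsequence of the
random word, and the claim follows.

The sets $I_j$ are disjoint, so the total charge for $s$ and $r$ is
$$
\sum_{j\ge1}\frac{|I_j|}{j}\le\Lambda\sum_{j=1}^{K}\frac1j+\frac dK .
$$
By Lemma~\ref{lem:lis}, its expectation is $O(\sqrt d\,\log(2d))$.

Summing over $r$, over $s$ and over the types, we find that the whole
expected cost is
$$
O\Bigl(m+\log n\sum_s\sqrt{d(s)}\,\log(2d(s))\Bigr).
$$
The function $\sqrt x\,\ln(2x)$ has second derivative
$-\ln(2x)/(4x^{3/2})$, so it is concave for $x\ge1$. Since
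$\sum_sd(s)=m$, Jensen's inequality yields (\ref{eq:dense}). \eop

To apply the proposition, we must make sure that the order of the merges
is not influenced by the random blocks.

\smallskip
\emph{Proof of Theorem~\ref{thm:dense}\/}: Let $\cP_0$ be the partition
into singletons, and let $\cP_{j+1}$ group together the states that have
the same row under $\cP_j$. By induction, each $\cP_j$ is sound and
refines $\cP_{j+1}$. When $\cP_{j+1}=\cP_j$, this partition is closed,
and Lemma~\ref{lem:closed} shows that it is the one we want.

We pass from $\cP_j$ to $\cP_{j+1}$ by a fixed rule. For each class of
$\cP_{j+1}$ that contains several classes of $\cP_j$, list their names in
increasing order. Take these lists in order of their first entries, and
merge the classes in each list from left to right. At each merge rename
the smaller class, or the right-hand class if the sizes are equal. The
resulting sequence of merges depends only on $\cG$, and we process it by
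Proposition~\ref{prop:trie}.

It remains to find the lists. Consider the pairs reported while passing
from $\cP_{j-1}$ to $\cP_j$, or during initialization if $j=0$. Together
with $\cP_j$, they generate $\cP_{j+1}$. Regard them as edges between
names of classes of $\cP_j$, find the non-trivial connected components,
and sort. This costs $O(\log n)$ per pair, or $O(n\log n)$ in all. We
stop when there are no new pairs. This proves (\ref{eq:dense}).

Finally, put $\lambda=(\log n\log\log n)^2$. The second term of
(\ref{eq:dense}) is $O(n\lambda)$ if $m/n\le\lambda$, and is $O(m)$ if
$m/n\ge\lambda$. \eop

\section{The Case of Short Forbidden Words}

Over a fixed alphabet the average degree is bounded, and
Theorem~\ref{thm:dense} gains nothing. We now give a bound that is useful
over every alphabet.

\begin{theorem}
Suppose that an irreducible deterministic presentation with finite
memory, having $n$ states and $m$ edges, presents a system $\cS_\cF$
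whose forbidden words have length at most $\ell$, where $\ell\ge2$. Then
the Shannon cover can be computed in expected time
$O(m\log(\ell+\log n))$. The algorithm needs to know neither $\cF$ nor
$\ell$.
\label{thm:short}
\end{theorem}

The plan is to decide the final identity of a class as soon as it becomes
moderately large, so that it need never be renamed again. We do this by
searching for it in a sorted list of the large classes. The comparisons
use a recursive test with a union--find structure, related to the
equivalence test of Hopcroft and Karp \cite{HK}. In our setting the
successful parts of all the tests have linear total size, while
Lemma~\ref{lem:sync} keeps the unsuccessful part of each test short.

We first break up long rows. A \emph{segment} is a pair $(s,I)$, where
$s$ is a state and $I$ is $\{1,\ldots,d(s)\}$ or an interval obtained
from it by repeated halving. The halving rule depends only on the
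interval. We identify $s$ with $(s,\{1,\ldots,d(s)\})$. If $|I|>1$, the
\emph{successors} of $(s,I)$ are $(s,I')$ and $(s,I'')$, in this order,
where $I'$ and $I''$ are the halves of $I$. The only successor of
$(s,\{i\})$ is $\delta_i(s)$. There are fewer than $2m$ segments.

The \emph{kind} of $(s,I)$ is the pair formed by the type of $s$ and $I$.
We order kinds lexicographically, by the code of the type and the
endpoints of $I$. Two segments $(s,I)$ and $(t,I)$ of the same kind are
\emph{equivalent} if $\delta_i(s)\sim\delta_i(t)$ for all $i\in I$;
segments of different kinds are inequivalent. By (\ref{eq:rec}), this
agrees with $\sim$ on states, and
\begin{itemize}
\item[($*$)] two segments are equivalent if and only if they have the
same kind and their corresponding successors are equivalent.
\end{itemize}

A \emph{chain} of length $k$ is a sequence of pairs of segments
$(u_0,v_0),\ldots,(u_k,v_k)$ such that, for $i<k$, the segments $u_i,v_i$
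have the same kind and $u_{i+1},v_{i+1}$ are corresponding successors of
them. Put $h=\lceil\log m\rceil+1$.

\begin{lemma}
A chain of pairs of distinct segments has length less than $Mh$. A chain
of pairs of inequivalent segments has length less than $\ell h$.
\label{lem:chain}
\end{lemma}

\emph{Proof\/}: At least once in every $h$ steps, the two sides of a
chain cross edges of $\cG$, and these edges have the same label. After
$M$ crossings the two sides coincide. After $\ell-1$ crossings they are
equivalent, by Lemma~\ref{lem:sync}. \eop

We maintain a union--find structure on the segments, initially with
singleton sets. It is separate from the partition $\cP$, and persists
from one comparison to the next. The procedure $\cmp(u,v)$ is as follows.
\begin{enumerate}
\item If $u$ and $v$ are in the same set, return $0$.
\item If their kinds differ, return $-1$ or $+1$ according as the kind of
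$u$ is the smaller or the larger.
\item Call \cmp\ on the pairs of corresponding successors, in order. As
soon as a call returns a non-zero value, return that value.
\item Unite the sets of $u$ and $v$, and return $0$.
\end{enumerate}

\begin{proposition}
There is a fixed total order on the equivalence classes of segments such
that $\cmp(u,v)$ returns $-1$, $0$ or $+1$ according as the class of $u$
precedes, equals or follows that of $v$. Any $q$ comparisons generate at
most $4m+3q\ell h$ calls in all, recursive calls included.
\label{prop:compare}
\end{proposition}

\emph{Proof\/}: Nested calls that get past Step~1 form a chain of pairs
of distinct segments, so the procedure terminates. By ($*$) and
induction, each set consists of equivalent segments, and a call returns
$0$ exactly when its arguments are equivalent. Step~4 also preserves the
following invariant: segments in the same set have the same kind, and
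their corresponding successors are in the same set.

Define total preorders $\preceq_k$ on segments. The preorder $\preceq_0$
compares kinds. The preorder $\preceq_{k+1}$ compares kinds first, and
then compares the lists of successors lexicographically by $\preceq_k$.
Equivalent segments are tied in every $\preceq_k$. Now suppose that a
comparison returns a non-zero value. The calls within it that return
non-zero values form a single chain of inequivalent pairs, of some length
$j<\ell h$. This chain ends with a pair of different kinds, and at each
step any earlier pair of successors is equivalent. By induction on $j$,
the returned sign is that of a strict inequality in $\preceq_k$, for
every $k\ge j$. Hence $\preceq_{\ell h}$ induces the required order.

Next we show that Step~4 always unites two \emph{different} sets.
Consider a call on $(u,v)$ that reaches Step~4, and let $R_0$ be the
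relation of being in the same set when this call begins. Let $R_{k+1}$
relate two segments if they have the same kind and their corresponding
successors are related by $R_k$. These are equivalence relations. The
invariant says that $R_0\subseteq R_1$, and therefore
$R_k\subseteq R_{k+1}$ for all $k$. In particular, each $R_k$ is
preserved on passing to corresponding successors.

Since $u$ and $v$ are equivalent, ($*$) and Lemma~\ref{lem:chain} give
$(u,v)\in R_{Mh}$. Let $k$ be least with $(u,v)\in R_k$. Then $k\ge1$,
because the call got past Step~1. The arguments of all calls nested
within this one are related by $R_{k-1}$. So the unions they perform keep
every set inside a class of $R_{k-1}$. As $(u,v)\notin R_{k-1}$, the
segments $u$ and $v$ are still in different sets at Step~4.

It follows that fewer than $2m$ calls ever reach Step~4. At most
$q\ell h$ calls return a non-zero value. Only calls of these two sorts
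make recursive calls, and each makes at most two. The total is thus at
most $q+2(2m+q\ell h)\le4m+3q\ell h$. \eop

\emph{Proof of Theorem~\ref{thm:short}\/}: If $m\ge n^2$, then
Theorem~\ref{thm:dense} gives time $O(m)$. So we may assume that
$h=O(\log n)$.

Let $L\ge h$ be a parameter, put $\tau=Lh^2$, and call a class of $\cP$
\emph{large} if it has at least $\tau$ states, and \emph{small}
otherwise. We run the basic procedure with one addition. A representative
of each large class is kept in an AVL tree, ordered by \cmp. Whenever a
merge of two small classes produces a large class $C$, we at once search
the tree for a state of $C$. If an equivalent representative is found, we
merge $C$ with its class, renaming $C$. Otherwise we insert the chosen
state of $C$ into the tree.

The classes represented in the tree are pairwise inequivalent. As the
pairs in the queue are equivalent, no two of these classes are ever
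merged. When one of them is merged with a small class, it is the small
class that is renamed. Thus a class represented in the tree is never
renamed. A state is renamed at most $\lceil\log\tau\rceil$ times while in
a small class, since the size of its class at least doubles each time,
and at most once afterwards. By Corollary~\ref{cor:basic}, we obtain the
classes of $\sim$ in expected time $O(m\log\tau)=O(m\log L)$, not
counting the searches.

Each search concerns at least $\tau$ states that have not been in a large
class before. There are therefore at most $n/\tau$ searches, each making
at most $2h$ comparisons. If $L\ge\ell$, then by
Proposition~\ref{prop:compare} the number of calls to \cmp\ is at most
$$
4m+3\cdot\frac{2hn}{Lh^2}\cdot\ell h\le10m.
$$

We try $L=h,h^2,h^4,\ldots$ in turn, starting afresh each time, and give
up a trial as soon as it exceeds $10m$ calls. The union--find operations
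of a trial cost $O(m\log^*m)=O(m\log h)$ \cite{HU}. So each trial takes
expected time $O(m\log L)$. A completed trial gives the right answer
whatever the value of $L$, and a trial with $L\ge\ell$ is not given up.
Since $\log L$ doubles from one trial to the next, the total expected
time is $O(m\log(\ell+h))$. \eop

Running the two algorithms side by side gives the smaller of the two
bounds, up to a constant factor.

\begin{corollary}
Consider any sequence of presentations as in Theorem~\ref{thm:short} for
which $n\to\infty$ and
$$
\max\{m/n,\ \log n/\log\ell\}\to\infty .
$$
Their Shannon covers can be computed in expected time $o(m\log n)$.
\label{cor:both}
\end{corollary}

We finally return to the setting of \cite{MK}. Suppose that no word of
$\cF$ is a subword of another. The states of the CMR presentation
$\cG_\cF$ are the proper prefixes of the words of $\cF$. The words that
can be read from the empty prefix are exactly those of $\cS_\cF$, and
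each leads to its longest suffix that is a state \cite{CMR}.

\begin{corollary}
Let $\cF$ be as above, with words of length at most $\ell$, where
$\ell\ge2$. Suppose that $\cS_\cF$ is infinite and has an irreducible
presentation, and that $\cG_\cF$ has $n\ge2$ states. Then the Shannon
cover can be obtained from $\cG_\cF$ in expected time
$O(|\Sigma|\,n\log(\ell+\log n))$, and in expected time $O(|\Sigma|\,n)$
if $|\Sigma|\ge(\log n\log\log n)^2$.
\end{corollary}

\emph{Proof\/}: The last $\ell-1$ symbols read determine the state, so
$\cG_\cF$ has finite memory. Call a word of $\cS_\cF$ long if its length
is at least $\ell-1$, and let $\cH$ be the subgraph on the states reached
by long words. No edge leaves $\cH$. For any $\bu,\bw\in\cS_\cF$ there is
a word $\bv$ with $\bu\bv\bw\in\cS_\cF$. Taking $\bw$ long shows that
every state of $\cG_\cF$ has a path to every state of $\cH$. Taking $\bu$
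long shows that $\cH$ presents $\cS_\cF$. Thus $\cH$ is the only strongly
connected component with no outgoing edge, and it can be found in linear
time. If it has one state we are done. Otherwise, apply
Theorems~\ref{thm:dense} and~\ref{thm:short} to $\cH$. \eop

We do not know whether $o(m\log n)$ time is possible in the case that
Corollary~\ref{cor:both} leaves out, in which the average degree is
bounded and the forbidden words have length $n^{\Omega(1)}$. It also
remains open whether the same bounds can be achieved deterministically,
or for presentations that do not have finite memory.

\end{document}
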